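# Treewidth and the Order of Statistics Needed to Learn Mixtures of Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods for mixtures of discrete graphical models examine a few variables at a time, and the size of the vertex separators in the union graph decides how many. We ask how many are needed when no rank or separation condition is imposed. If the statistics are exact and the components positive, sparse separators are enough: marginals of order $(2r-1)(2\eta+\omega)$ determine every $r$-component mixture on a graph with separators of size $\eta$ and cliques of size $\omega$. If the statistics carry any error, however small, the answer is instead the treewidth. For every graph $G$ and every $r\ge2$, the order required over arbitrary finite alphabets lies between $\operatorname{tw}(G)/2$ and $(2r-1)(\operatorname{tw}(G)+1)$. The lower bound holds already for telling one pairwise model from an even mixture of two, at total variation distance close to one. For Ising models we prove a lower bound polynomial in the treewidth. Hence, on any fixed alphabet, statistics of bounded order suffice for a family of graphs if and only if the family has bounded treewidth.

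## 1 Introduction

A graphical model is determined by its marginals on cliques. For an Ising model, two variables at a time are enough, whatever the graph and however strong the interactions. Recovering the model from these statistics can be computationally hard, but they contain all the information.

The best understood mixture models behave similarly. A mixture of $r$ product distributions, or of $r$ Gaussians, is determined by moments of order $O(r)$ in every dimension.

Anandkumar, Hsu, Huang and Kakade (2012) brought moment methods to mixtures of graphical models. Their central object is the union of the Markov graphs of the components. When any two non-adjacent nodes of this graph can be separated by $\eta$ others, their rank tests and spectral decompositions use marginals of order at most $2\eta+4$. Their guarantees require several rank conditions and an isolated node, and they remark that restricting to low-order statistics calls for extra conditions of this kind.

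We ask what the graph alone guarantees. How many variables must be observed together to determine an arbitrary mixture with a given union graph? Only the mixture distribution is to be recovered, so the possible non-uniqueness of its components plays no role. The facts above suggest an answer depending only on $r$ and the local structure of the graph. We show that this is true of exact statistics, and false of statistics estimated from any finite number of samples.

### 1.1 Summary of Results

Let $k_r(G)$ be the least order at which exact marginals determine every mixture of $r$ positive models on $G$. Let $k_r^*(G)$ be the least order at which sufficiently accurate marginals determine every such mixture approximately. The accuracy may depend in any way on the graph, the alphabet and the target error, but not on the unknown potentials. For $r=1$, both orders are at most the clique number $\omega$.

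Our first result is that sparse separators control the exact order, with no rank condition or isolated node:
$$k_r(G)\le(2r-1)\min\{2\eta+\omega,\ \Delta+1\},$$
where $\Delta$ is the maximum degree.

Our main result is that treewidth controls the other order. For every graph and every $r\ge2$,
$$\tfrac12\operatorname{tw}(G)\;<\;k_r^*(G)\;\le\;(2r-1)(\operatorname{tw}(G)+1).$$
For the lower bound we construct three pairwise models with the same edge potentials. As these potentials grow, the first model and the average of the other two come to agree on every set of $\operatorname{tw}(G)/2$ variables, while their total variation distance stays close to one.

For example, take a 3-regular expander on $p$ nodes. Exact marginals of order 12 determine every positive two-component mixture. Yet a learner that reads only a small constant fraction of each sample fails, however many samples it receives.

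This construction uses large alphabets. For binary variables we prove a lower bound of $\operatorname{tw}(G)^{\Omega(1)}$, and a lower bound of $\Omega(\log\operatorname{tw}(G))$ with total variation distance close to one. All our lower bounds are unconditional and hold when the graph is known.

### 1.2 Related Work

**Moments of Mixtures:** Moments of order $4r-2$ determine a mixture of $r$ Gaussians (Moitra and Valiant, 2010). Feldman et al. (2008) learn arbitrary mixtures of product distributions, and Chen and Moitra (2019) show that moments of order $O(r)$ determine them robustly. Our upper bounds extend that statement from the empty graph to all graphs. They also proceed by eliminating one component at a time.

**Mixtures of Graphical Models:** Allman et al. (2009) prove generic identifiability for many latent-variable models. Gordon et al. (2023) identify mixtures of Bayesian networks of bounded degree without an isolated node, under a separation condition. Alexandr et al. (2024) study the algebraic geometry of mixtures of decomposable models. Sood and Shah (2026) treat two components with common interactions and different fields, when the label sequence lies in a small known class. To our knowledge, no earlier lower bound on the order grows with the graph while $r$ and the clique size stay fixed.

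**Barriers for a Single Model:** Montanari (2015) shows that reducing data to sufficient statistics can make estimation intractable. Jayakumar et al. (2026) study the higher moments that restore tractability for Ising models. Chandrasekaran et al. (2008) use grid minors to show, conditionally, that tractable inference requires bounded treewidth. These barriers are computational, whereas ours is a loss of information.

**Secret Sharing and Threshold Degree:** Distributions with equal low-order marginals are dual to polynomial approximation (Bogdanov et al., 2016). Bogdanov et al. (2022) ask how simple their samplers can be. A sampler may hide its internal variables, while in our setting every variable can be inspected, as in the private circuits of Ishai et al. (2003).

Our construction borrows several tools:

- the unbounded threshold degree of the intersection of two halfspaces (Minsky and Papert, 1969), with the rate of Sherstov (2013a);
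- moment matching by modular reduction, as in Sherstov (2013b);
- computation on Shamir shares (Shamir, 1979; Ben-Or et al., 1988);
- flow constraints on a bramble, as in Atserias et al. (2007).

## 2 System Model

### 2.1 Graphical Models

Let $G=(V,E)$ have $p$ nodes, each carrying a variable with $d$ possible values. A *positive model on $G$* is a distribution
$$P(y)\propto\exp\Big(\sum_c\Psi_c(y_c)\Big),$$
where $c$ ranges over cliques and the potentials $\Psi_c$ are real. The model is *pairwise* if it has only node and edge potentials. An *Ising model* is a pairwise model on $\{0,1\}^V$.

We write $\omega$, $\Delta$ and $\operatorname{tw}(G)$ for the clique number, maximum degree and treewidth. We write $\eta$ for the least integer such that any two non-adjacent nodes are separated by at most $\eta$ other nodes.

For a real function $\nu$ of $y$ and a set $X\subseteq V$, the marginal $\nu_X$ is obtained by summing out the variables outside $X$. Its *order* is $|X|$. Put
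$$\|\nu\|_{(k)}:=\max_{|X|\le k}\|\nu_X\|_1,\qquad d_{\rm TV}(P,P'):=\tfrac12\|P-P'\|_1 .$$

### 2.2 Mixtures and Their Statistics

Let $\mathcal M_r(G,d)$ be the set of convex combinations of $r$ positive models on $G$. The components may have different Markov graphs, provided $G$ contains their union.

**Definition 1 (Exact and Stable Order).** Order $k$ *identifies* $\mathcal M_r(G,d)$ if any two members with $\|P-P'\|_{(k)}=0$ are equal. It identifies the class *stably* if for every $\epsilon>0$ there is $\delta>0$ such that all members satisfy
$$\|P-P'\|_{(k)}\le\delta\ \Longrightarrow\ d_{\rm TV}(P,P')\le\epsilon .$$
We denote by $k_r(G)$ and $k_r^*(G)$ the least orders that have these respective properties for every $d$.

Stability is a weak requirement, since $\delta$ may depend arbitrarily on $G,d,r$ and $\epsilon$. By compactness, it is equivalent to identification on the closure of the class. Clique marginals determine a distribution in the closure of a log-linear family (Lauritzen, 1996, Chapter 4), so $k_1^*(G)\le\omega$. Strong interactions alone therefore do not raise the order.

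## 3 Identification from Exact Statistics

**Intuitions:** The difference of two mixtures is a signed combination of $2r$ models. Suppose we fix the values on a separator. Comparing two values of a node on one side then lets us cancel a chosen component, leaving a shorter combination on the other side. We must choose the node and separator so that the remainder is nonzero. The following parameter measures the cost of doing so.

Let $a(G)$ be the least integer $a$ with this property: for every nonempty $U\subseteq V$, there are $v\in U$ and $S\subseteq V\setminus\{v\}$ with $|S|\le a$ such that the component of $v$ in $G-S$ contains no other node of $U$. Up to convention, this is the $\infty$-admissibility of $G$. It does not increase on passing to induced subgraphs. The next lemma is a variant of its known relation to the block number (Weißauer, 2017).

**Lemma 1 (Isolating a Node).** $a(G)+1\le\min\{2\eta+\omega,\Delta+1\}$.

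*Proof:* Taking $S$ to be the neighborhood of $v$ gives $a(G)\le\Delta$.

For the other bound, let $\partial A$ denote the nodes outside $A$ with a neighbor in $A$. Among sets $A$ that meet $U$ and satisfy $|\partial A|\le2\eta$, choose one minimizing $|A\cap U|$. Such sets exist, since $V$ is one.

Suppose $u,v\in A\cap U$ are non-adjacent. Partition $V$ into $C\ni u$, $C'\ni v$ and $S'$, where $|S'|\le\eta$ and no edge joins $C$ to $C'$. By symmetry assume $|\partial A\cap C|\le\eta$. Since $\partial(A\cap C)\subseteq S'\cup(\partial A\cap C)$, the set $A\cap C$ contradicts the choice of $A$.

Hence $A\cap U$ is a clique. Take any $v$ in it and set $S=\partial A\cup((A\cap U)\setminus\{v\})$. $\square$

**Theorem 1 (Exact Statistics).** For every $G$ and $r$,
$$k_r(G)\le(2r-1)(a(G)+1)\le(2r-1)\min\{2\eta+\omega,\Delta+1\}.$$

*Proof:* See Appendix A.1. $\square$

**Remarks:** The bound is attained. Let $G$ consist of $2r-1$ disjoint cliques of size $\omega$, with $\pm1$ variables, and let $\chi_j$ be the product of the variables in clique $j$. Choose $x_1<\dots<x_{2r}$ in $(-1,1)$ and put $c_h=\prod_{h'\ne h}(x_h-x_{h'})^{-1}$. Lagrange interpolation gives
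$$\sum_h c_h\prod_j(1+x_h\chi_j)=\prod_j\chi_j .$$
The $c_h$ alternate in sign and sum to zero. Thus two distinct $r$-component mixtures agree on all proper subsets of $V$, and $k_r(G)=(2r-1)\omega$.

## 4 Identification from Approximate Statistics

The proof of Theorem 1 divides by conditional probabilities, which may be arbitrarily small. We now determine when this can be avoided.

### 4.1 Graphs of Small Treewidth

**Theorem 2 (Stability).** Let $k=(2r-1)(\operatorname{tw}(G)+1)$. For every $d$ and all $P,P'\in\mathcal M_r(G,d)$,
$$\|P-P'\|_1\le(2p+1)^{2r-1}\,\|P-P'\|_{(k)} .$$

*Proof:* See Appendix A.2. $\square$

The constant is independent of the alphabet and the potentials. The example following Theorem 1 shows that this order is also attained.

### 4.2 Graphs of Large Treewidth

**Intuitions:** Suppose $P_1$ and $P_2$ are obtained from $P_0$ by changing node potentials. The difference between $P_0$ and a mixture of $P_1,P_2$ then has the form
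$$P_0\cdot\big(1-e^{t_1}-e^{t_2}\big),$$
where $t_1,t_2$ are sums of functions of single nodes. The region where the last factor is positive resembles a quadrant, and no polynomial has exactly this sign pattern. By duality, some distribution of $(t_1,t_2)$ makes the factor orthogonal to all polynomials of a given degree.

To realize that distribution, we split $t_1,t_2$ into summands held by $2k+1$ nodes, so that any $k$ of them reveal only polynomial information. We then enforce the joint law of the summands by a computation on secret-shared data. Large treewidth lets us spread this computation over the graph so that $k$ nodes learn nothing further from it.

**Theorem 3 (One Model Imitating Two).** Let $1\le k\le\operatorname{tw}(G)/2$ and $\epsilon\in(0,1)$. There are a finite alphabet and positive pairwise models $P_0^\beta,P_1^\beta,P_2^\beta$ on $G$, for $\beta>0$, that differ only in their node potentials and satisfy
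$$\lim_{\beta\to\infty}\Big\|P_0^\beta-\frac{P_1^\beta+P_2^\beta}{2}\Big\|_{(k)}=0,\qquad
\lim_{\beta\to\infty}d_{\rm TV}\Big(P_0^\beta,\frac{P_1^\beta+P_2^\beta}{2}\Big)\ge1-\epsilon .$$
The alphabet does not depend on $\beta$.

*Proof:* See Appendix C.2. $\square$

The three limits are pairwise models with hard constraints, and for them the marginals agree exactly.

**Corollary 1 (The Stable Order).** For every $G$ and $r\ge2$,
$$\tfrac12\operatorname{tw}(G)<k_r^*(G)\le(2r-1)(\operatorname{tw}(G)+1).$$

*Proof:* Combine Theorems 2 and 3. When $\operatorname{tw}(G)\le1$, use $k_r^*(G)\ge1$. $\square$

**Corollary 2 (No Sample Size Suffices).** Let $1\le k\le\operatorname{tw}(G)/2$. There is $d$ such that the following holds for every $N$. No procedure that reads at most $k$ adaptively chosen coordinates from each of $N$ samples estimates every member of $\mathcal M_2(G,d)$ within total variation $0.4$ with probability at least $2/3$.

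*Proof:* Use Theorem 3 with $\epsilon=0.1$. The probability of any record of queries and answers is a continuous function of the marginals of order at most $k$. The two laws of the record therefore approach each other as $\beta\to\infty$. For large $\beta$, no estimate is within $0.4$ of both distributions. $\square$

### 4.3 Results for Ising Models

For fixed $\epsilon$ and bounded degree, the alphabet in Theorem 3 is doubly exponential in $k$. The obstruction persists for binary variables.

**Theorem 4 (Ising Mixtures).** There is an absolute constant $c>0$ with the following properties.

(a) If $\operatorname{tw}(G)$ is sufficiently large and $k=\lfloor\operatorname{tw}(G)^c\rfloor$, there are $\pi\in(0,1)$ and Ising models $P_0^\beta,P_1^\beta,P_2^\beta$ on $G$, differing only in their fields, such that
$$\|P_0^\beta-\pi P_1^\beta-(1-\pi)P_2^\beta\|_{(k)}\to0\qquad(\beta\to\infty),$$
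while the total variation distance between $P_0^\beta$ and the mixture has a positive limit.

(b) If $\operatorname{tw}(G)$ is sufficiently large in terms of $\epsilon$, the same holds with $k=\lfloor c\log\operatorname{tw}(G)\rfloor$, with $\pi=1/2$, and with limiting distance at least $1-\epsilon$.

*Proof:* See Appendix C.3. $\square$

**Corollary 3 (Dichotomy).** Fix $d\ge2$ and $r\ge2$. A single finite order stably identifies $\mathcal M_r(G,d)$ for all graphs $G$ in a family if and only if the family has bounded treewidth.

*Proof:* Apply Theorems 2 and 4. For $d>2$, give the additional symbols node potentials that make their probability tend to zero. $\square$

**Remarks:** In Theorem 4 the parameters have magnitude at most $(1+\beta)\operatorname{poly}(p)$, and the marginals differ by at most $e^{\operatorname{poly}(p)-\beta}$. Polynomially bounded parameters thus make the difference exponentially small.

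Hexagonal grids have $\eta\le3$, $\omega=2$ and unbounded treewidth. On them, any sample bound for a method of bounded order must restrict the potentials or depend on them. The bounds of Anandkumar et al. (2012) do so through their rank conditions and singular values.

## 5 Conclusion

For a fixed number $r\ge2$ of components, the order of statistics needed to learn mixtures on a graph equals its treewidth up to a constant factor. Sparse separators give a much smaller order for positive models, but only with exact statistics.

Two questions remain open. We do not know whether the exact order for positive pairwise mixtures is bounded in terms of $r$ alone. We also do not know whether Ising mixtures can agree up to polynomial order while remaining at constant distance. Theorem 4 achieves each of these two properties separately.

## Appendix A: Analysis of the Upper Bounds

### A.1 Proof of Theorem 1

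Fix $a$. We prove the following by induction on $m$, for all graphs with $a(G)\le a$, including the graph with no nodes.

> If $\nu=\sum_{h=1}^mc_hP_h$ is nonzero and the $P_h$ are positive models on $G$, then $\nu$ has a nonzero marginal of order at most $(m-1)(a+1)$.

Let $f=\nu/P_1$. If $f$ is constant, then $\nu_\emptyset=f\ne0$. This covers $m=1$.

Otherwise, let $U$ be the set of variables on which $f$ depends, and choose $v,S$ as in the definition of $a(G)$. Let $C$ be the component of $v$ in $G-S$, and put $R=V\setminus(C\cup S)$. Then $f$ is a function of $(y_v,y_S,y_R)$. Since it depends on $y_v$, there are values $x,x'$ of $y_v$ and $b$ of $y_S$ with $f(x,b,\cdot)\ne f(x',b,\cdot)$.

The Markov property gives $P_h(x,b,y_R)=P_h(x\mid b)P_h(b,y_R)$. Using the marginal of $\nu$ on $\{v\}\cup S\cup R$, define
$$\nu'(y_R):=\frac{\nu(x,b,y_R)}{P_1(x\mid b)}-\frac{\nu(x',b,y_R)}{P_1(x'\mid b)} .$$
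This function is nonzero, because it equals $\big(f(x,b,y_R)-f(x',b,y_R)\big)P_1(b,y_R)$. It also equals
$$\sum_{h=2}^m c_h\left(\frac{P_h(x\mid b)}{P_1(x\mid b)}-\frac{P_h(x'\mid b)}{P_1(x'\mid b)}\right)P_h(b,y_R).$$
Each $P_h(b,\cdot)$ is a multiple of a positive model on $G[R]$. By induction, $\nu'_X\neq0$ for some $X\subseteq R$ with $|X|\le(m-2)(a+1)$. Hence $\nu_{X\cup S\cup\{v\}}\ne0$, which completes the induction. Taking $m=2r$ proves the theorem. $\square$

### A.2 Proof of Theorem 2

Take a chordal completion of $G$ with clique number $\operatorname{tw}(G)+1$. Number the nodes so that the earlier neighbors $S_i$ of each node $i$ form a clique in the completion. Put $B_i=S_i\cup\{i\}$ and $B_J=\bigcup_{i\in J}B_i$. Every clique lies in the set $B_i$ of its last node.

Let $\mathcal F_l$ consist of the nonnegative multiples of products $\prod_{i\le l}g_i(y_{B_i})$ with $g_i\ge0$. Positive models on $G$ belong to $\mathcal F_p$. Summing out variable $l$ affects only the last factor and leaves a function on the clique $S_l$. Consequently, for $f\in\mathcal F_l$ and $i\le l$, we have $f_{[i]}\in\mathcal F_i$ and
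$$f_{[i]}=f_{[i-1]}\,K_i(y_i\mid y_{S_i})$$
for some stochastic kernel $K_i$. The class $\mathcal F_l$ is also closed under multiplication by the indicator of a value of a variable.

We claim that every real combination $\nu=\sum_{h=1}^mc_hf_h$ of members of $\mathcal F_l$ satisfies
$$\|\nu\|_1\le\sum_{J\subseteq[l],\ |J|\le m-1}2^{|J|}\,\|\nu_{B_J}\|_1. \tag{1}$$
For $m=1$ this reads $\|\nu\|_1\le|\nu_\emptyset|$, which holds with equality.

For $m>1$, let $K_{h,i}$ be the kernels of $f_h$ and set $\nu^i=\nu_{[i]}-\nu_{[i-1]}K_{1,i}$. Since $\|\nu_{[i]}\|_1\le\|\nu_{[i-1]}\|_1+\|\nu^i\|_1$,
$$\|\nu\|_1\le|\nu_\emptyset|+\sum_{i=1}^l\|\nu^i\|_1 .$$
For a value $b$ of $y_{B_i}$, the part of $\nu^i$ supported on $y_{B_i}=b$, viewed as a function of $y_{[i-1]}$, is
$$\sum_{h=2}^mc_h\big(K_{h,i}(b)-K_{1,i}(b)\big)\,(f_h)_{[i-1]}\,\mathbf 1\{y_{S_i}=b_{S_i}\}.$$
This is a combination of $m-1$ members of $\mathcal F_{i-1}$. Applying the induction hypothesis and summing over $b$ gives
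$$\|\nu^i\|_1\le\sum_{J\subseteq[i-1],\ |J|\le m-2}2^{|J|}\,\|(\nu^i)_{B_J\cup B_i}\|_1 .$$
Now $(\nu^i)_{B_J\cup B_i}=\nu_{B_J\cup B_i}-\nu_{B_J\cup S_i}K_{1,i}$, whose norm is at most $2\|\nu_{B_J\cup B_i}\|_1$. Each nonempty index set arises just once as $J\cup\{i\}$, so (1) follows.

Finally take $m=2r$, and use $|B_J|\le|J|(\operatorname{tw}(G)+1)$ and $\sum_{j<m}\binom pj2^j\le(2p+1)^{m-1}$. $\square$

## Appendix B: Construction of Seeds

We first construct the examples without reference to a graph.

**Definition 2 (Seed).** Let $k\ge1$ and $n\ge2k+1$. Let $u=(u_1,\dots,u_n)$, where each *block* $u_i$ is a bit string of fixed length. An *$(n,k)$-seed* is a triple of functions $\mu,\Phi_1,\Phi_2$ of $u$ satisfying the following conditions.

- **(S1)** $\Phi_1,\Phi_2$ are positive, and their logarithms are affine in the bits of $u$.
- **(S2)** $\mu$ takes nonnegative integer values.
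- **(S3)** With $F:=1-\Phi_1-\Phi_2$, the function $\mu F$ is nonzero, but its marginal on any $k$ blocks vanishes.

The *size* of the seed is the least number of inputs and gates in a NAND circuit computing $\mu$ in binary. Its *gap* is the positive number
$$\frac{\sum_u\mu|F|}{\sum_u\mu\,(1+\Phi_1+\Phi_2)} .$$

### B.1 Sharing an Integer

**Lemma 2 (Polynomial Leakage).** Let $n\ge2k+1$ and let $M$ be a positive integer. For integers $t$ with $|t|<M$, define
$$\sigma_t(u):=\frac{\mathbf 1\{\sum_iu_i=t\}}{M^{n-1}\binom n{\kappa(u)}},\qquad u\in\{-M,\dots,M-1\}^n,$$
where $\kappa(u)$ counts the negative entries. Then $\sigma_t$ is a probability distribution. Each entry of each of its marginals of order $k$ is a polynomial in $t$ of degree at most $k$.

*Proof:* Draw $\theta$ uniformly from $\{0,\dots,M-1\}^n$ subject to $\sum_i\theta_i\equiv t\pmod M$. The carry $\kappa=(\sum_i\theta_i-t)/M$ is an integer between $0$ and $n$. Draw $b\in\{0,1\}^n$ uniformly among vectors with $\kappa$ ones, and put $u=\theta-Mb$. Since $u$ determines $(\theta,b)$, its law is $\sigma_t$.

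Fix $I$ of size $k$. Given $\theta$, a specified value of $b_I$ with $j$ ones has probability
$$\frac{(\kappa)_j\,(n-\kappa)_{k-j}}{(n)_k}, \tag{2}$$
where $(x)_j$ is the falling factorial. This is a polynomial of degree $k$ in $t,\theta_1,\dots,\theta_n$.

Multiply (2) by the indicator of a specified value of $\theta_I$, expand, and take expectations. Each term involves at most $2k\le n-1$ coordinates of $\theta$. These are independent and uniform whatever $t$ is, so the result is a polynomial in $t$ of degree at most $k$. $\square$

We apply the lemma to a finitely supported function $\gamma$ on $\mathbb Z^2$ satisfying
$$\sum_t\gamma(t)\,t_1^at_2^b=0\qquad(0\le a,b\le k). \tag{3}$$
For $h=1,2$, let $M_h$ be the least power of two exceeding $|t_h|$ on the support of $\gamma$. Share $t_h$ with modulus $M_h$, and put
$$\nu_\gamma(u):=\sum_t\gamma(t)\,\sigma_{t_1}(u^{(1)})\,\sigma_{t_2}(u^{(2)}).$$
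Block $i$ stores the binary expansions of $u_i^{(1)}+M_1$ and $u_i^{(2)}+M_2$. The sums $t_h(u)=\sum_iu_i^{(h)}$ are affine in these bits.

By Lemma 2 and (3), the marginal of $\nu_\gamma$ on any $k$ blocks vanishes. Moreover,
$$\nu_\gamma(u)=\frac{\gamma(t_1(u),t_2(u))}{(M_1M_2)^{n-1}\binom n{\kappa(u^{(1)})}\binom n{\kappa(u^{(2)})}} . \tag{4}$$

### B.2 A Seed with a Large Gap

The function $\gamma$ in the next proof is an explicit witness for the logarithmic degree bound of Sherstov (2013a).

**Lemma 3.** For $k\ge1$ and $\epsilon\in(0,1)$, there is a $(2k+1,k)$-seed with gap at least $1-\epsilon$, size $(2^k\log(4/\epsilon))^{O(1)}$, and $\sum\mu\Phi_1=\sum\mu\Phi_2$.

*Proof:* Put $q=32$. For $1\le x\le7$, we first find a probability measure $\rho_x$ on $\{q^{2i}:0\le i\le k\}$ whose $j$th moment, for $0\le j\le k$, is $q^{j^2}m_j$. Here $m_j=1$ for even $j$ and $m_j=x$ for odd $j$.

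Write the mass at $q^{2i}$ as $w_iq^{-i^2}$. The moment equations become
$$\sum_{i=0}^kq^{-(i-j)^2}w_i=m_j .$$
Their matrix has unit diagonal and off-diagonal row sums at most $2/31$. The Neumann series gives a solution with $\|w-m\|_\infty\le14/29$, so all masses are positive.

Let $\rho_{-x}$ be the reflection of $\rho_x$, and define
$$\gamma:=\rho_{-1}\otimes\rho_{-1}-\tfrac38\big(\rho_1\otimes\rho_{-7}+\rho_{-7}\otimes\rho_1\big)-\tfrac14\,\rho_5\otimes\rho_5 .$$
According to whether zero, one or two of $a,b$ are odd, equation (3) reduces to
$$1-\tfrac34-\tfrac14=0,\qquad-1+\tfrac94-\tfrac54=0,\qquad1+\tfrac{21}4-\tfrac{25}4=0 .$$
On its support, $\gamma$ is positive where $t_1,t_2\le-1$, and negative at the remaining points, where $\max(t_1,t_2)\ge1$.

Set $\lambda=\lceil4/\epsilon\rceil$ and $\Phi_h=\lambda^{t_h(u)}$. Then $\Phi_1+\Phi_2\le2/\lambda$ where $\nu_\gamma>0$, and $\Phi_1+\Phi_2\ge\lambda$ where $\nu_\gamma<0$. On the support of $\nu_\gamma$, therefore, $F$ has the sign of $\nu_\gamma$ and
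$$|F|\ge(1-4/\lambda)(1+\Phi_1+\Phi_2).$$
Let $\mu$ be $\nu_\gamma/F$ times a common denominator on this support, and zero elsewhere. This gives (S1)–(S3) and the bound on the gap. The symmetry of $\gamma$ gives $\sum\mu\Phi_1=\sum\mu\Phi_2$.

By (4), $\nu_\gamma/F$ depends only on the two sums and the two counts of negative entries. It is nonzero for $O(k^4)$ such quadruples, and each value is a rational number of $2^{O(k)}\log\lambda$ bits. A table of these values gives the bound on the size. $\square$

### B.3 A Seed of Polynomial Size

In this subsection, a rational number is *short* if its numerator and denominator have $\operatorname{poly}(k)$ bits. The inverse of a nonsingular matrix of polynomial dimension with short entries has short entries.

We also use a standard fact. For distinct positive $\alpha_1,\dots,\alpha_l$, the $l(k+1)$ sequences $j\mapsto j^a\alpha_i^j$ with $0\le a\le k$ are linearly independent on $\{0,\dots,l(k+1)-1\}$. Indeed, they form a basis of solutions of a linear recurrence of that order.

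**Lemma 4.** For $k\ge1$, there is a $(3k+2,k)$-seed of size $\operatorname{poly}(k)$.

*Proof:* **Step 1: points near an exponential curve.** Put $D=(k+1)^2$ and write
$$\prod_{b=0}^k(x-2^b)^{k+1}=\sum_{j=0}^Dc_jx^j .$$
All roots are positive, so every $c_j$ is a nonzero integer. Let $e_j$ be its sign. The multiplicities of the roots give $\sum_jc_jj^a2^{bj}=0$ for $0\le a,b\le k$.

Consider the $D\times(D+1)$ matrix with entries $j^a(2^j+e_j/R)^b$, with rows indexed by $(a,b)$ and columns by $j$. At $1/R=0$, its first $D$ columns form a nonsingular matrix of short integers. Hence, for a sufficiently large short integer $R$, it has a kernel vector $(\gamma_j)$ with short entries, $\gamma_D=c_D=1$, and $|\gamma_j-c_j|<1$. In particular, $\gamma_j$ has sign $e_j$.

Place mass $\gamma_j$ at the point $(j,R2^j+e_j)$. The resulting $\gamma$ satisfies (3). With $n=3k+2$, let $\nu$ be $\nu_\gamma$ times a short positive common denominator, which exists by (4). Then $\nu$ is integer valued and is computed by a circuit of polynomial size. On its support,
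$$0\le t_1\le D,\qquad t_2-R2^{t_1}=\operatorname{sign}\nu. \tag{5}$$

**Step 2: the functions $\Phi_h$.** In terms of the stored bits, write $t_2=-nM_2+\sum_{i,l}2^lx_{i,l}$. Append a new bit $z_i$ to each block, and from now on let $j=\sum_iz_i$. For small $\delta>0$, put $\alpha_1=1+\delta$, $\alpha_2=1+\delta^2$, and
$$\Phi_1=\delta R\,2^{t_1}\alpha_1^j,\qquad
\Phi_2=(1+\delta nM_2)\,\alpha_2^j\prod_{i,l}(1-\delta2^l)^{x_{i,l}} .$$
For $u$ in the support of $\nu$, the value $F(u,j)$ is a polynomial in $\delta$ of degree $\operatorname{poly}(k)$ with short integer coefficients. Its constant term is zero and its linear coefficient is $t_2-R2^{t_1}$.

Choose $\delta$ to be a sufficiently small short power of $1/2$. Then (S1) holds. By (5), for all such $u$ and all $j$, the value $F(u,j)$ has the sign of $\nu(u)$ and absolute value at most one. These values have a short common denominator.

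**Step 3: the weights.** The quotients $\nu/F$ need not have a short common denominator. We round them and use the new bits to correct the error exactly.

For functions on $\{0,\dots,n\}$, let $\langle f,g\rangle=\sum_j\binom njf(j)g(j)$. The $3k+3$ functions $j^a$, $j^a\alpha_1^j$, $j^a\alpha_2^j$ with $0\le a\le k$ form a basis. So there is a matrix $T$ with short entries such that, for every $\xi$ and every $a\le k$,
$$\langle T\xi,j^a\rangle=\langle\xi,j^a\rangle,\qquad\langle T\xi,j^a\alpha_1^j\rangle=\langle T\xi,j^a\alpha_2^j\rangle=0 .$$
This matrix does not depend on $u$, and it satisfies $\langle F(u,\cdot)\,T\xi,\,j^a\rangle=\langle\xi,j^a\rangle$ for every $u$.

Choose a short integer $L$ larger than every absolute row sum of $T$. For $u$ in the support of $\nu$, set
$$g_u(j)=\Big\lfloor\frac{L\nu(u)}{F(u,j)}\Big\rfloor,\qquad\xi_u(j)=L\nu(u)-g_u(j)F(u,j),\qquad\mu'(u,z)=g_u(j)+(T\xi_u)(j).$$
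Set $\mu'=0$ for other $u$. Since $g_u\ge L$ and $|\xi_u|\le1$, the function $\mu'$ is positive whenever $\nu(u)\ne0$. By construction,
$$\langle\mu'(u,\cdot)F(u,\cdot),\,j^a\rangle=\langle L\nu(u),\,j^a\rangle\qquad(0\le a\le k).$$
By formula (2), these inner products determine all marginals of order $k$ of a symmetric function of $z$. Thus, for $|I|=k$, the functions $\mu'F$ and $L\nu$ have the same marginal on $(u,z_I)$. Summing out the remaining blocks of $u$ gives zero, which proves (S3).

The values of $\mu'$ have a short common denominator, namely that of $F$ times that of $T$. Multiplying by it gives $\mu$. The formulas above compute $\mu$ with polynomially many operations on short numbers. $\square$

## Appendix C: Embedding a Seed in a Graph

### C.1 Local Constraints that Hide a Computation

A *bramble* is a family of connected node sets, any two of which intersect or are joined by an edge. Every graph has a bramble that no set of at most $\operatorname{tw}(G)$ nodes meets in every member (Seymour and Thomas, 1993). The following consequence is standard; see Reed (1997).

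**Lemma 5 (Terminals).** If $k<n\le\operatorname{tw}(G)+1$, there is a set $W$ of $n$ nodes such that, whenever $|X|\le k$, some component of $G-X$ contains all but at most $k$ nodes of $W$.

*Proof:* Let $W_0$ be a smallest set meeting every member of such a bramble, and let $W$ be any $n$ of its nodes. Some member avoids $X$, and all members avoiding $X$ lie in one component $C$ of $G-X$. Hence $X\cup(W_0\cap C)$ meets every member. Minimality gives $|W_0\setminus C|\le|X|$. $\square$

**Lemma 6 (Embedding).** Take an $(n,k)$-seed of size $s$ and a connected graph with $\operatorname{tw}(G)\ge n-1$. There are finite state spaces at the nodes and a set $\Omega$ of configurations, defined by one constraint on each node and edge, with the following properties. There are $n$ distinct nodes whose states contain the blocks $u_1,\dots,u_n$ respectively, and for $Y$ uniform on $\Omega$:

1. the law of $u$ is proportional to $\mu$;
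2. for each $X$ with $|X|\le k$, there is $I$ with $|I|\le k$ such that the conditional law of $Y_X$ given $u$ depends only on $u_I$.

When $G=K_n$, the states are bit strings of length $\operatorname{poly}(s)$, and each constraint is checked by a circuit of size $\operatorname{poly}(s)$.

*Proof:* Identify the terminals of Lemma 5 with $1,\dots,n$. Let $\mathbb F$ be a prime field with $n<|\mathbb F|\le2n$.

**Quadratic equations.** Take a NAND circuit of size $O(s)$ that receives $u$ and an $s$-bit nonnegative integer $c$, and tests whether $c<\mu(u)$. Introduce a variable $\zeta_g\in\mathbb F$ for each input and gate, $m$ variables in all. Impose $\zeta_g^2=\zeta_g$ at inputs, $\zeta_g=1-\zeta_{g'}\zeta_{g''}$ at a gate with inputs $g',g''$, and $\zeta_g=1$ at the output. This system has degree two and has exactly $\mu(u)$ solutions with input $u$.

**Secret sharing.** Terminal $i$ holds $x_i=(u_i,w_i)$, where $w_i\in\mathbb F^m$. Choose $\ell_1,\dots,\ell_n\in\mathbb F$ with $f(0)=\sum_i\ell_if(i)$ for every polynomial $f$ of degree less than $n$. Call $x$ *valid* if:

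- $w_i=f(i)$ for all $i$, for some polynomial $f$ of degree at most $k$ with coefficients in $\mathbb F^m$;
- $\sum_i\ell_iQ(w_i)=0$ for each equation $Q=0$ of the system;
- for each input $g$ belonging to $u$, the sum $\sum_i\ell_iw_{i,g}$ equals the corresponding bit of $u$.

Since $Q\circ f$ has degree at most $2k<n$, the last two conditions say that $f(0)$ is a solution with input $u$. Each solution is the constant term of the same number of polynomials. For a uniformly random valid $x$, the law of $u$ is therefore proportional to $\mu$. Given $u$, any $k$ of the $w_i$ are independent and uniform.

The first condition is a linear system in the $w_i$. Thus all three conditions together take the form
$$\sum_{i=1}^n\chi_i(x_i)=0$$
for maps $\chi_i$ into a vector space $\mathbb A$ over $\mathbb F$ of dimension $O(ns)$.

**Flows.** Orient the edges of $G$. A *flow for $x$* assigns an element of $\mathbb A$ to each edge, with net outflow $\chi_i(x_i)$ at terminal $i$ and zero at other nodes. As $G$ is connected, a flow exists exactly when $x$ is valid. The flows then form a coset of the space of circulations, so their number does not depend on $x$.

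The state of a node consists of a copy of the flow on each incident edge, together with $x_i$ if the node is terminal $i$. Node constraints prescribe the net outflow, and edge constraints equate the two copies. This defines $\Omega$. Property 1 and the size bounds follow.

For property 2, let $C$ be the component of $G-X$ given by Lemma 5, and put $I=W\setminus C$. Note that $X\cap W\subseteq I$. Suppose two valid vectors $x,x'$ agree on $I$. The difference of their prescribed outflows is supported on $C$ and sums to zero, so it is the outflow of a flow using only edges inside $C$. Adding this flow maps the flows for $x$ bijectively to those for $x'$, and changes no edge incident with $X$.

Hence the law of $Y_X$ given $x$ depends only on $(u_I,w_I)$. Since $w_I$ is uniform given $u$, property 2 follows. $\square$

Let $P_0$ be uniform on $\Omega$, and let $P_h\propto P_0\Phi_h$ for $h=1,2$. By (S3), $\sum\mu=\sum\mu\Phi_1+\sum\mu\Phi_2$. With $\pi=\sum\mu\Phi_1/\sum\mu\in(0,1)$, we obtain
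$$P_0-\pi P_1-(1-\pi)P_2=P_0F. \tag{6}$$
For $|X|\le k$, write $K(y_X\mid u_I)$ for the conditional law in property 2. Then (S3) gives
$$(P_0F)_X(y_X)=\frac{\sum_u\mu(u)F(u)\,K(y_X\mid u_I)}{\sum_u\mu(u)}=0. \tag{7}$$
Finally,
$$d_{\rm TV}\big(P_0,\ \pi P_1+(1-\pi)P_2\big)=\frac{\sum\mu|F|}{2\sum\mu}, \tag{8}$$
which equals the gap of the seed.

### C.2 Proof of Theorem 3

Apply Lemma 6 to the seed of Lemma 3, in a component of $G$ of maximum treewidth. This is possible because $n-1=2k\le\operatorname{tw}(G)$, and it gives $\pi=1/2$. Constrain all nodes outside this component to a fixed value. Pad the state spaces to a common size with symbols that violate the node constraints, assigning arbitrary blocks to the new symbols at terminals.

Let $\mathcal E(y)$ count the violated constraints, and define
$$P_0^\beta\propto e^{-\beta\mathcal E},\qquad P_h^\beta\propto e^{-\beta\mathcal E}\,\Phi_h\quad(h=1,2). \tag{9}$$
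These are positive pairwise models on $G$. By (S1), they differ only in their node potentials. They converge to $P_0,P_1,P_2$ as $\beta\to\infty$, so (6)–(8) prove the theorem. $\square$

### C.3 Proof of Theorem 4

Take an $(n,4k)$-seed of size $s$ and apply Lemma 6 on $K_n$. We encode the resulting set $\Omega$ as the ground states of an Ising model on $G$.

**A planar circuit.** Take the bits of the $n$ states as inputs. Check each node or edge constraint by a separate circuit of NAND gates and copy nodes. Every wire depends on at most two states.

Draw the whole circuit with wires directed upward and with $\operatorname{poly}(s)$ crossings, each involving two wires. Replace every crossing by the standard planar crossover made of three XOR gates, each consisting of four NAND gates (McColl, 1981). The result is an upward planar circuit of size $\operatorname{poly}(s)$ in which every wire depends on at most four states.

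**A planar energy function.** Use one binary variable for each input and copy node. Replace each NAND gate by a triangle with input variables $x,y$ and output variable $z$, and give it energy
$$xy-2(x+y)(1-z)+3(1-z).$$
This is zero when $z=1-xy$ and at least one otherwise. Give each wire the energy $(x-x')^2$, where $x,x'$ are its endpoints, and give the output $z$ of each constraint the energy $1-z$.

The total energy is pairwise on a planar graph with $\operatorname{poly}(s)$ nodes. Its zeros correspond bijectively to $\Omega$.

**Passing to $G$.** Every planar graph on $N$ nodes is a minor of a square grid of side $O(N)$ (Robertson et al., 1994). There is an absolute constant $C$ such that, for $g\ge2$, treewidth at least $g^C$ forces a $g\times g$ grid minor (Chekuri and Chuzhoy, 2016). Thus our planar graph is a minor of $G$ once $\operatorname{tw}(G)\ge s^{C'}$, for an absolute constant $C'$.

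Copy each variable throughout its branch set by placing equality energies on a spanning tree of that set. Place each original interaction on an edge between the corresponding branch sets, and each node term on one node of its branch set. Give every unused variable $y_v$ the energy $y_v$.

We obtain a pairwise energy $\mathcal E$ on $\{0,1\}^V$ with nonnegative integer values, whose zeros correspond bijectively to $\Omega$. On these zeros, any $k$ variables are functions of at most $4k$ states of the model on $K_n$.

Define the models by (9), reading each bit of $u$ from one of its copies. By (S1), they are Ising models differing only in their fields. Their limits are the images of $P_0,P_1,P_2$ under the bijection. By (7), applied with $4k$ in place of $k$, the limiting difference has vanishing marginals of order $k$. By (8), the limiting distance is the gap of the seed.

Lemma 4 gives $s=\operatorname{poly}(k)$, which proves (a). Lemma 3 gives $s=(2^k\log(4/\epsilon))^{O(1)}$, which proves (b).

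In both cases the coefficients of $\log\Phi_h$ are at most $\operatorname{poly}(p)$ in absolute value. Configurations of nonzero energy therefore have total probability at most $e^{\operatorname{poly}(p)-\beta}$, which gives the rate stated in Section 4.3. $\square$
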